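# Learning a Shared Linear Representation from Small Tasks with Unequal Covariances

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many regression tasks are needed to learn a shared $r$-dimensional linear representation in $\mathbb R^d$ when each task supplies only $m<r$ examples. Each task has its own unknown Gaussian covariate distribution, with eigenvalues in $[1/\kappa,1]$ for a fixed $\kappa>1$. For a target error $\varepsilon$, let $\ell=\log(1/\varepsilon)/\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}$. We prove that, once $m\ge2\ell+O(1)$, the optimal number of tasks is $(r/m)^{2\ell}$ up to factors polynomial in $d/\varepsilon$, and we attain it in time polynomial in the size of the data. For $m\le\ell-O(1)$ and fixed $\varepsilon$, the number of tasks must be exponential in $r$. As a consequence, for $2r\le d\le r^{O(1)}$, the shared subspace can be recovered from polynomially many diverse tasks if and only if $m=\Omega(r)$. This holds for every $\kappa>1$, whereas one example per task is known to suffice when $\kappa=1$.

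# 1 Introduction

Multi-task representation learning aims to compensate for a shortage of data in each task by pooling many tasks (Baxter, 2000). In its basic model, there are $n$ linear regression tasks with $m$ examples each, and all regression vectors lie in an unknown $r$-dimensional subspace $V\subset\mathbb R^d$. A central question is how far a large $n$ can make up for a small $m$.

The answer is well understood when the covariates of all tasks are isotropic. The moment estimator of Tripuraneni et al. (2021) recovers $V$ from polynomially many tasks with one example each. Kong et al. (2020) and Duchi et al. (2022) use products of independent estimates from the same task, which requires two examples. Rates and algorithms for the shared subspace model have been sharpened by Thekumparampil et al. (2021), Ding et al. (2026), and Cai et al. (2026).

However, tasks that correspond to different users or sites rarely have the same covariate distribution. If a task has covariance $\mathbf\Sigma$ and regression vector $\beta$, then $\mathbb E[y x]=\mathbf\Sigma\beta$ need not lie in $V$. The resulting bias does not disappear when we average over tasks.

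Existing guarantees for this setting require larger tasks. Du et al. (2021) take $m$ of order $d$, as does the whitening algorithm of Zhang et al. (2024a). Zhang et al. (2024b) reduce the requirement for empirical risk minimization to order $r$ when there are many tasks. For halfspaces, Aliakbarpour et al. (2024) use $r+2$ examples per task. In all these results, a task is large enough to be fitted once $V$ is known. To our knowledge, it has remained open whether order $r$ examples per task are necessary, and how many tasks are needed when $m<r$.

In this paper we answer both questions for Gaussian covariates. Let $\ell$ be as in the abstract.

1. For $m\ge 2\ell+O(1)$, an efficient algorithm reaches error $\varepsilon$ with $\mathrm{poly}(d/\varepsilon)(1+r/m)^{2\ell}$ tasks. It needs neither an initial estimate nor task diversity. In particular, any constant fraction of $r$ examples per task gives polynomial sample and time complexity.
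2. No algorithm can improve this count by more than a polynomial factor. Thus the exponent $2\ell$ is sharp, including its leading constant.
3. For $m\le\ell-O(1)$ and fixed $\varepsilon$, every algorithm needs $e^{\Omega(r)}$ tasks.

Recovering $V$ to a constant angle corresponds to $\varepsilon\asymp r^{-1/2}$. It therefore takes $r^{\Theta(\log(r/m))}$ tasks when $\log r\ll m\ll r$ and $d$ is polynomial in $r$.

The closest techniques come from the estimation of scalar functionals in a single regression with unknown covariance. Kong and Valiant (2018) approximate $\mathbf\Sigma^{-1}$ by a polynomial, estimate its terms by products over distinct examples, and prove lower bounds for fixed accuracy. See also Lu (2026) for linear functionals in the proportional regime. We use the polynomial idea of Kong and Valiant, and the duality between polynomial approximation and moment matching (Lepski et al., 1999; Wu and Yang, 2016). Their degree $k$ estimator has a factor $k^{O(k)}$ in its error bound, which is superpolynomial at the degree $k\asymp\log r$ that we need. We prove one moment inequality that avoids this loss in both our upper and lower bounds. The exponential lower bound rests on a separate algebraic identity for $m\times m$ matrices.

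Section 2 describes the model and the estimator. Section 3 states the results, and Section 4 discusses what remains open. All proofs are in the appendix.

# 2 The Model and Method

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\mathbf P_U$ for the orthogonal projection onto a subspace $U$. The Chebyshev polynomials of the first and second kinds are $\mathcal T_k$ and $\mathcal U_k$. We fix $\kappa>1$. Positive constants $c,C$ depend only on $\kappa$ and may change from line to line. For $0<\varepsilon\le1/2$, define

$$v=\frac{1+\kappa^{-1}}2,\qquad h=\frac{1-\kappa^{-1}}2,\qquad q=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad \ell=\frac{\log(1/\varepsilon)}{\log(1/q)}.$$

Note that $v+h=1$ and $v/h=(q+q^{-1})/2$.

## 2.1 Model

A task is a pair $(\beta,\mathbf\Sigma)$. Its examples are independent draws from

$$x\sim N_d(0,\mathbf\Sigma),\qquad y\mid x\sim N(\beta^{\mathsf T}x,1).\tag{2.1}$$

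We draw $n$ independent tasks from an unknown distribution $\Pi$ and observe $m$ examples from each. We make two assumptions on $\Pi$.

**(A1)** Almost surely, $\kappa^{-1}\mathbf I\preceq\mathbf\Sigma\preceq\mathbf I$ and $\|\beta\|\le1$.

**(A2)** There is an $r$-dimensional subspace $V$ such that $\beta\in V$ almost surely.

For a vector $u$ that depends on the task, let $\|u\|_\Pi=(\mathbb E_\Pi\|u\|^2)^{1/2}$. The error of a subspace $U$ is

$$L(U)=\|\beta-\mathbf P_U\beta\|_\Pi .$$

Let $\beta_U$ minimize $(\beta-u)^{\mathsf T}\mathbf\Sigma(\beta-u)$ over $u\in U$, and let $R(U)$ be the expectation of this minimum. Then $R(U)$ is the excess prediction risk of the representation $U$ on a new task, and

$$\kappa^{-1}L(U)^2\le R(U)\le L(U)^2.\tag{2.2}$$

Let $n^*=n^*(d,r,m,\varepsilon)$ be the least $n\ge1$ for which some estimator $\widehat U$ of dimension at most $r$ satisfies $L(\widehat U)\le\varepsilon$ with probability at least $0.9$, for every $\Pi$ obeying **(A1)** and **(A2)**.

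## 2.2 Method

We first construct an estimator of matrix powers. Given vectors $x_1,\dots,x_N\in\mathbb R^D$ and $1\le j\le N$, form $j$ disjoint blocks of size $\lfloor N/j\rfloor$. Let $\mathbf A_i$ be the average of $\mathbf I-xx^{\mathsf T}$ over block $i$. Define $\mathbf Q_0=\mathbf I$ and

$$\mathbf Q_j=\frac1{j!}\sum_{\sigma\in S_j}\mathbf A_{\sigma(1)}\cdots\mathbf A_{\sigma(j)}.\tag{2.3}$$

As in color coding (Alon et al., 1995), $\mathbf Q_ju$ can be computed with at most $j2^j$ matrix-vector products. Indeed, set $u_\emptyset=u$ and $u_I=\sum_{i\in I}\mathbf A_iu_{I\setminus\{i\}}$. Then $\mathbf Q_ju=u_{\{1,\dots,j\}}/j!$.

Next let $\delta=\varepsilon/(60\kappa^{3/2})$ and $k_0=\lceil\log(2/\delta)/\log(1/q)\rceil\le\ell+C$. Define the polynomial $f(\lambda)=\sum_{j=0}^{k_0}f_j(1-\lambda)^j$ by

$$1-\lambda f(\lambda)=\frac{\mathcal T_{k_0+1}\{(v-\lambda)/h\}}{\mathcal T_{k_0+1}(v/h)}.\tag{2.4}$$

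On $[\kappa^{-1},1]$, the right side is at most $2q^{k_0+1}\le\delta$ in absolute value.

Suppose that $m\ge2k_0+4$. Let $U$ be a working subspace, with orthonormal basis matrix $\mathbf U$. Split each task into two halves of size $\lfloor m/2\rfloor$. In each half, reserve two examples, and compute the matrices $\mathbf Q_j$ from the projected covariates $\mathbf U^{\mathsf T}x$ of the others. Using the reserved examples, set

$$\widehat\beta=\mathbf U\Big(\sum_{j=0}^{k_0}f_j\mathbf Q_j\Big)\mathbf U^{\mathsf T}x_1y_1,\qquad \widehat g=x_1y_1-x_2x_2^{\mathsf T}\widehat\beta .\tag{2.5}$$

These are very noisy but nearly unbiased estimates of $\beta_U$ and $g_U=\mathbf\Sigma(\beta-\beta_U)$. When $U=\{0\}$, we set $\widehat\beta=0$.

For either statistic $\widehat u\in\{\widehat\beta,\widehat g\}$, a *spectral step* takes $n_0$ fresh tasks and returns the span of the top $r$ eigenvectors of

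$$\widehat{\mathbf M}=\frac1{2n_0}\sum_{i=1}^{n_0}\big(\widehat u_i\widehat u_i'^{\mathsf T}+\widehat u_i'\widehat u_i^{\mathsf T}\big),\tag{2.6}$$

where $\widehat u_i$ and $\widehat u_i'$ come from the two halves of task $i$.

The algorithm starts from $U=\{0\}$ and runs $\lceil\log_2(2/\varepsilon)\rceil$ epochs. Each epoch has two stages.

1. Repeat $K_0=\lceil4\kappa\log(16\kappa)\rceil$ times: perform a spectral step with $\widehat g$, obtain $W$, and replace $U$ by $U+W$.
2. Perform a spectral step with $\widehat\beta$, and replace $U$ by its output.

The first stage is a form of greedy low rank minimization (Shalev-Shwartz et al., 2011). The second is a pruning step, as in Lee and Bresler (2010). It ensures that $\dim U\le(K_0+1)r$ throughout.

# 3 Theoretical Properties

We begin with the moment inequality that drives both the upper bound and the matching lower bound.

**Lemma 3.1.** *Let $x_1,\dots,x_N$ be independent $N_D(0,\mathbf\Sigma)$ vectors with $\mathbf\Sigma\preceq\mathbf I$. For $1\le j\le N$, we have $\mathbb E\mathbf Q_j=(\mathbf I-\mathbf\Sigma)^j$. Moreover, for every $u\in\mathbb R^D$,*

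$$\big(\mathbb E\|\mathbf Q_ju\|^2\big)^{1/2}\le\Big(\|\mathbf I-\mathbf\Sigma\|+C\sqrt{(D+j)/N}\Big)^j\|u\|.$$

Each block has only $N/j$ vectors, so a product in a fixed order would fluctuate on the scale $(jD/N)^{j/2}$. Lemma 3.1 shows that symmetrization removes the factor $j^{j/2}$. This gives the following guarantee.

**Theorem 3.2.** *Suppose that $m\ge2\ell+C$. With a suitable $n_0$, the algorithm of Section 2.2 uses at most*

$$(d/\varepsilon)^C\,(1+r/m)^{2\ell}$$

*tasks and returns an $r$-dimensional subspace $\widehat U$ with $L(\widehat U)\le\varepsilon$ with probability at least $0.9$. Its running time on these $n$ tasks is at most $nm(d/\varepsilon)^C$.*

The base of the power involves $r$ rather than $d$, because we only invert covariances restricted to the working subspace. The next theorem shows that this power cannot be avoided, even with unlimited computation.

**Theorem 3.3.** *For all $d\ge2r$, $m\ge1$, and $0<\varepsilon\le1/2$,*

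$$n^*\ge(\varepsilon/r)^C\Big(\frac r{m+\ell}\Big)^{2\ell}.$$

Since $4^\ell\le\varepsilon^{-C}$, the two theorems together give

$$\big|\log n^*-2\ell\log(r/m)\big|\le C\log(d/\varepsilon)\qquad\text{for }2\ell+C\le m\le r\le d/2 .\tag{3.1}$$

We next consider smaller tasks. The representation is identifiable even when $m=1$. Indeed, $\mathbb E[y^2\mid\mathbf P_Ux=0]-1$ is a positively weighted average of the excess risks of $U$ on the individual tasks, so it vanishes exactly when $L(U)=0$. Nevertheless, the cost of learning changes from polynomial to exponential in $r$.

**Theorem 3.4.** *If $d\ge2r$ and $1\le m\le\ell-C$, then*

$$n^*\ge c\exp\big(c\,r\,q^{2m}/m^3\big)\ge c\exp\big(c\,r\varepsilon^2/\ell^3\big).$$

Finally, we turn to recovery of $V$ itself, which requires a diversity condition.

**(A3)** The $r$-th largest eigenvalue of $\mathbb E_\Pi\beta\beta^{\mathsf T}$ is at least $1/(2r)$.

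This is within a factor of two of the largest value that **(A1)** allows. Let $n^*_{\rm sub}$ be the least number of tasks for which some estimator achieves $\|\mathbf P_{\widehat U}-\mathbf P_V\|\le1/3$ with probability at least $0.9$, uniformly under **(A1)**–**(A3)**.

**Corollary 3.5.** *Let $d\ge2r\ge4$ and $\ell_r=\log r/\log(1/q)$.*

*(1) If $\ell_r+C\le m\le r$, then $|\log n^*_{\rm sub}-\ell_r\log(r/m)|\le C\log d$.*

*(2) Along any sequence with $r\to\infty$ and $d=r^{O(1)}$, we have $n^*_{\rm sub}=r^{O(1)}$ if and only if $\liminf m/r>0$. In that case polynomial time suffices.*

*(3) For fixed $\alpha\in(0,1)$ and large $r$, if $m\le(1-\alpha)\ell_r/2$, then $n^*_{\rm sub}\ge c\exp(cr^\alpha/\log^3r)$.*

Thus the requirement of order $r$ examples per task is necessary for recovery from polynomially many tasks. This is so even with Gaussian covariates, a known noise level, nearly optimal diversity, and $\kappa=1.01$. On the other hand, the rank is not an exact barrier, since $m=r/100$ is enough.

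# 4 Discussion

We have determined, up to polynomial factors, how many tasks are needed to learn a shared representation from between $2\ell+O(1)$ and $r$ examples per task when the covariances differ. We have also located, within a factor of two, the task size at which the cost becomes exponential in $r$.

Two refinements remain open. We do not know where between $\ell$ and $2\ell$ the exponential regime ends. We have also not optimized the polynomial factors in (3.1), whose degrees depend on $\kappa$.

# A Proof of Lemma 3.1

The formula for the mean follows from the independence of the blocks.

Let $b=\lfloor N/j\rfloor$ and $\bar{\mathbf A}=\mathbf I-\mathbf\Sigma$, and write $\mathbf A_i=\bar{\mathbf A}+\mathbf E_i$. By (2.3), $\mathbf Q_ju=F(\mathbf A_1,\dots,\mathbf A_j)$ for a symmetric multilinear map $F$ with $F(\mathbf A,\dots,\mathbf A)=\mathbf A^ju$. Put

$$\alpha_s=\mathbb E\|F(\mathbf E_1,\dots,\mathbf E_s,\bar{\mathbf A},\dots,\bar{\mathbf A})\|^2.$$

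Expand $F$ according to the set of arguments in which $\mathbf E_i$ appears. Terms for different sets are orthogonal, as in the Hoeffding decomposition. Hence

$$\mathbb E\|\mathbf Q_ju\|^2=\sum_{s=0}^j\binom js\alpha_s .$$

Let $\mathbf G$ be a $D\times D$ matrix of independent standard normals. The matrix $\mathbf H_1=(2b)^{-1/2}\mathbf\Sigma^{1/2}(\mathbf G+\mathbf G^{\mathsf T})\mathbf\Sigma^{1/2}$ has the same covariance as $\mathbf E_1$. Indeed, for symmetric $\mathbf B$, both $\mathrm{tr}(\mathbf B\mathbf H_1)$ and $\mathrm{tr}(\mathbf B\mathbf E_1)$ have variance $2\|\mathbf\Sigma^{1/2}\mathbf B\mathbf\Sigma^{1/2}\|_F^2/b$.

Let $\mathbf H_2$ be an independent copy, and set $\mathbf H=(\mathbf H_1+\sqrt{-1}\,\mathbf H_2)/\sqrt2$. In Wick's formula, an entry of $\mathbf H$ can only be paired with a conjugated entry. Consequently, terms of different degrees in $\mathbf H$ are orthogonal, and each of the $s!$ pairings in degree $s$ contributes $\alpha_s$. Thus, for $\tau>0$,

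$$\mathbb E\|(\bar{\mathbf A}+\tau\mathbf H)^ju\|^2=\sum_{s=0}^j\binom js^2s!\,\tau^{2s}\alpha_s .$$

Take $\tau^2=e/j$. Since $\binom js s!\ge(j!)^{s/j}\ge(j/e)^s$, we obtain

$$\mathbb E\|\mathbf Q_ju\|^2\le\mathbb E(\|\bar{\mathbf A}\|+\tau\|\mathbf H\|)^{2j}\,\|u\|^2 .$$

The standard bound $\mathbb P(\|\mathbf G\|>2\sqrt D+t)\le e^{-t^2/2}$ gives $(\mathbb E\|\mathbf H\|^{2j})^{1/(2j)}\le C\sqrt{(D+j)/b}$. The lemma follows from Minkowski's inequality and $jb\ge N/2$. □

# B Proof of Theorem 3.2

We first bound the bias and second moment of the statistics in (2.5), and then analyze the iteration.

**Lemma B.1.** *Fix a task and a subspace $U$ with $\dim U\le(K_0+1)r$. Let $\widetilde\beta$ and $\widetilde g$ be the means of $\widehat\beta$ and $\widehat g$. Then $\|\widetilde\beta-\beta_U\|$ and $\|\widetilde g-g_U\|$ are at most $\sqrt\kappa\,\delta$, and*

$$\max\{\mathbb E\|\widehat\beta\|^2,\mathbb E\|\widehat g\|^2\}\le\Psi:=d^2C^{k_0}(1+r/m)^{k_0}.$$

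*Proof.* Let $\mathbf\Sigma_U=\mathbf U^{\mathsf T}\mathbf\Sigma\mathbf U$, whose spectrum lies in $[\kappa^{-1},1]$. We have $\mathbf U^{\mathsf T}\mathbf\Sigma\beta=\mathbf\Sigma_U\mathbf U^{\mathsf T}\beta_U$. By independence,

$$\widetilde\beta=\mathbf Uf(\mathbf\Sigma_U)\mathbf\Sigma_U\mathbf U^{\mathsf T}\beta_U,\qquad\widetilde g=\mathbf\Sigma(\beta-\widetilde\beta).$$

The bias bounds follow from (2.4) and $\|\beta_U\|^2\le\kappa\beta_U^{\mathsf T}\mathbf\Sigma\beta_U\le\kappa\beta^{\mathsf T}\mathbf\Sigma\beta\le\kappa$.

On the circle $|1-\lambda|=2$, Equation (2.4) and the bound $|\mathcal T_k(z)|\le(2|z|+1)^k$ give $|f|\le C^{k_0}$. Cauchy's estimate then yields $\sum_j|f_j|\le C^{k_0}$. Apply Lemma 3.1 with $N=\lfloor m/2\rfloor-2\ge\max(k_0,m/10)$ to get

$$\mathbb E\Big\|\sum_jf_j\mathbf Q_ju\Big\|^2\le C^{k_0}(1+r/m)^{k_0}\|u\|^2.$$

Finally, $\mathbb E\|x_1y_1\|^2\le6d$ and $\mathbb E\|x_2x_2^{\mathsf T}u\|^2\le3d\|u\|^2$. Independence gives the second claim. □

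*Proof of Theorem 3.2.* Let $T\le C\log(2/\varepsilon)$ be the number of spectral steps. Conditionally on earlier steps, the matrix (2.6) has mean $\mathbf M=\mathbb E_\Pi\widetilde u\widetilde u^{\mathsf T}$, and $\mathbb E\|\widehat{\mathbf M}-\mathbf M\|_F^2\le\Psi^2/n_0$.

Take $n_0=\lceil40Tr\Psi^2/\delta^4\rceil$. With probability at least $0.9$, every step has $2\sqrt r\|\widehat{\mathbf M}-\mathbf M\|_F\le\delta^2$. We work on this event. The output $W$ of each step then satisfies

$$\|\mathbf P_W\widetilde u\|_\Pi^2\ge\|\mathbf P_{V'}\widetilde u\|_\Pi^2-\delta^2\qquad\text{whenever }\dim V'\le r.\tag{B.1}$$

Consider a step in the first stage. The predictor $\beta_U+\mathbf P_Wg_U$ belongs to $U+W$, and $\mathbf\Sigma\preceq\mathbf I$. Therefore

$$R(U+W)\le R(U)-\|\mathbf P_Wg_U\|_\Pi^2.$$

Let $V'=(\mathbf I-\mathbf P_U)V$, and let $\rho$ be the excess risk of $\beta_U$ on a given task. Since $g_U\perp U$,

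$$\rho=g_U^{\mathsf T}(\mathbf I-\mathbf P_U)\beta\le\|\mathbf P_{V'}g_U\|\,\|\beta-\beta_U\|\le\|\mathbf P_{V'}g_U\|\sqrt{\kappa\rho}.$$

Hence $\|\mathbf P_{V'}g_U\|_\Pi^2\ge R(U)/\kappa$. By (B.1) and Lemma B.1,

$$\|\mathbf P_Wg_U\|_\Pi\ge\sqrt{R(U)/\kappa}-3\sqrt\kappa\,\delta .$$

So $R$ never increases in this stage, and it contracts by a factor $1-1/(4\kappa)$ as long as $\sqrt R\ge6\kappa\delta$. If the epoch starts at $U_0$, then (2.2) and the choice of $K_0$ show that the first stage ends at a subspace $U$ with

$$\sqrt{R(U)}\le L(U_0)/(4\sqrt\kappa)+6\kappa\delta .$$

In the second stage, apply (B.1) with $V'=V$. This gives $\|(\mathbf I-\mathbf P_W)\widetilde\beta\|_\Pi\le\|\beta-\widetilde\beta\|_\Pi+\delta$. Thus

$$L(W)\le2\|\beta-\widetilde\beta\|_\Pi+\delta\le2\sqrt{\kappa R(U)}+3\sqrt\kappa\,\delta\le L(U_0)/2+15\kappa^{3/2}\delta .$$

Since $L(\{0\})\le1$, the final error is at most $\varepsilon/2+30\kappa^{3/2}\delta=\varepsilon$. The bounds on the number $Tn_0$ of tasks and on the running time follow from $k_0\le\ell+C$ and $C^{k_0}\le\varepsilon^{-C'}$. □

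# C Proof of Theorem 3.3

We first construct a family of tasks that serves for both lower bounds. Assume that $r\ge2$ and $\varepsilon^2\le1/12$, and put $p=\lceil3\varepsilon^2r\rceil\le r/2$. Choose mutually orthogonal coordinate subspaces $Z,W_1,W_2$ of dimensions $r-p,p,p$. The two candidate representations are $V_i=Z\oplus W_i$.

For an integer $k\ge2$ and $1\le l\le k$, define

$$\chi_l=\cos\frac{l\pi}{k+1},\qquad\lambda_l=v-h\chi_l,\qquad t_l=1-\lambda_l,\qquad\gamma_l=\frac1{\mathcal U_k'(\chi_l)}=\frac{(-1)^{l+1}(1-\chi_l^2)}{k+1}.$$

Then $\sum_l|\gamma_l|\le1$ and $\sum_l\gamma_l/(z-\chi_l)=1/\mathcal U_k(z)$. Expanding this identity at infinity shows that

$$\sum_l\gamma_lP(t_l)=0\qquad\text{for every polynomial }P\text{ of degree at most }k-2.\tag{C.1}$$

We can also evaluate it at $z=v/h$, where $\mathcal U_k(z)=\sum_{j=0}^kq^{2j-k}$. This gives

$$\Gamma:=\sum_l\gamma_l/\lambda_l\ge(1-q^2)q^k/h .$$

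Set $a_l=\gamma_l/(\lambda_l\Gamma)$ and $A=\sum_l|a_l|$. Then $\sum_la_l=1$ and $1\le A\le Cq^{-k}$. Also set $\eta=h^2/(2\kappa^2)$ and $\omega=1+\eta\sum_l|\gamma_l|/\lambda_l\in[1,2]$.

A *parameter* is a triple $(i,\theta,\nu)$ with $i\in\{1,2\}$, $\theta\in[-1,1]^k$, and $\nu\in\mathbb Z_{\ge0}^k$ such that $3k+2\sum_l\nu_l\le r-p$. With $e_0,e_1,e_2$ the standard basis of $\mathbb R^3$, let

$$\mathbf H_l=\eta|\gamma_l|\mathbf I_3+\eta\gamma_l\theta_l(e_0e_i^{\mathsf T}+e_ie_0^{\mathsf T}).$$

These matrices satisfy $0\preceq\mathbf H_l\preceq2\eta|\gamma_l|\mathbf I_3$.

Given a parameter, a task draws once a Haar orthogonal matrix $\mathbf O$ on $Z$ and a uniform index $j\in\{1,\dots,p\}$. It then generates each example as follows.

1. Draw $w=(w_0,w_1,w_2)\sim N_3(0,\mathbf I)$.
2. Given $w$, form $z\in\mathbb R^{r-p}$ from independent blocks $z_l\sim N_3(\mathbf H_l^{1/2}w,\lambda_l\mathbf I)$, $1\le l\le k$, and independent centered Gaussian *free coordinates*. For each $l$, exactly $2\nu_l$ free coordinates have variance $\lambda_l$. The rest have variance $1$.
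3. Let the $Z$-component of $x$ be $\mathbf Oz$. Let its $j$-th coordinates in $W_1$ and $W_2$ be $\sqrt v\,w_1$ and $\sqrt v\,w_2$. All other coordinates are independent standard normals. Set $y=\sqrt\omega\,w_0$.

**Lemma C.1.** *This task satisfies (2.1) and **(A1)**, and $\beta\in V_i$. The $W_i$-component of $\beta$ is $-b\,a^{\mathsf T}\theta$ times the $j$-th coordinate vector, where $b=\eta\Gamma/\sqrt{\omega v}\ge c_0q^k$ for some $c_0=c_0(\kappa)\in(0,1)$.*

*Proof.* The joint density of $w$ and the blocks is proportional to

$$\exp\Big\{-\|w\|^2/2-\sum_l\|z_l-\mathbf H_l^{1/2}w\|^2/(2\lambda_l)\Big\}.$$

Completing the square in $w_0$ shows that $y$ given $x$ is Gaussian with variance $1$ and mean

$$\omega^{-1/2}\Big\{\sum_l\lambda_l^{-1}e_0^{\mathsf T}\mathbf H_l^{1/2}z_l-\eta\Gamma(a^{\mathsf T}\theta)w_i\Big\}.$$

This identifies $\beta$ and gives $\|\beta\|^2\le\eta\kappa^2+2\eta^2\kappa^2\le1$.

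It remains to check the covariance of $(\sqrt v\,w_1,\sqrt v\,w_2,z_1,\dots,z_k)$. A linear form with coefficients $u_0\in\mathbb R^2$ and $u_1,\dots,u_k\in\mathbb R^3$ has variance

$$\|u_*\|^2+\sum_l\lambda_l\|u_l\|^2,\qquad u_*=\sqrt v\,(0,u_0)+\sum_l\mathbf H_l^{1/2}u_l .$$

We have $1-\lambda_l=h(1+\chi_l)$, $\lambda_l-\kappa^{-1}=h(1-\chi_l)$, and $\sum_l\chi_l=0$. Hence both $\sum_l\|\mathbf H_l\|/(1-\lambda_l)$ and $\sum_l\|\mathbf H_l\|/(\lambda_l-\kappa^{-1})$ are at most $2\eta/h\le h$. By the Cauchy–Schwarz inequality,

$$\|u_*\|^2\le(v+h)\Big\{\|u_0\|^2+\sum_l(1-\lambda_l)\|u_l\|^2\Big\},$$

$$v\|u_0\|^2\le(1+h)\Big\{\|u_*\|^2+\sum_l(\lambda_l-\kappa^{-1})\|u_l\|^2\Big\}.$$

Since $v+h=1$ and $1+h\le\kappa v$, these give $\kappa^{-1}\mathbf I\preceq\mathbf\Sigma\preceq\mathbf I$. □

Now stack the $m$ examples of a task. We obtain $\boldsymbol w=(\boldsymbol w_0,\boldsymbol w_1,\boldsymbol w_2)$, a triple of vectors in $\mathbb R^m$, and a matrix $\mathbf Z\in\mathbb R^{m\times(r-p)}$. Let $\mathbf G=\mathbf Z\mathbf Z^{\mathsf T}$.

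Two matrices with the same Gram matrix differ by an orthogonal transformation on the right, and $\mathbf O$ is Haar distributed. Hence the observed data can be simulated from $(\boldsymbol w,\mathbf G)$ without knowing the parameter. For a finite signed measure $\Lambda$ on parameters, let $\mathbb P_\Lambda$ be the corresponding mixture of the laws of $(\boldsymbol w,\mathbf G)$.

The law of $\boldsymbol w$ does not depend on the parameter, and a finite signed measure on positive semidefinite matrices is determined by its Laplace transform. We may therefore prove identities between these mixtures by computing that transform conditionally on $\boldsymbol w$. For an $m\times m$ matrix $\mathbf S\succeq0$, put

$$\mathbf T=\mathbf S(\mathbf I+\mathbf S)^{-1},\qquad\mathbf K_l=\mathbf T(\mathbf I-t_l\mathbf T)^{-1},\qquad D_l=\det(\mathbf I-t_l\mathbf T),$$

$$\xi_l=\eta\gamma_l\,\boldsymbol w_0^{\mathsf T}\mathbf K_l\boldsymbol w_i,\qquad\zeta=\sum_l\xi_l .$$

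**Lemma C.2.** *There is a function $\Phi(\boldsymbol w,\mathbf S)$, the same for all parameters, such that*

$$\mathbb E\big[e^{-\mathrm{tr}(\mathbf S\mathbf G)/2}\mid\boldsymbol w\big]=\Phi\,e^{-\theta^{\mathsf T}\xi}\prod_lD_l^{-\nu_l}.$$

*Proof.* Given $\boldsymbol w$, the columns of $\mathbf Z$ are independent. A column with law $N_m(\mu,\lambda\mathbf I)$ contributes the factor

$$\det(\mathbf I+\lambda\mathbf S)^{-1/2}\exp\{-\mu^{\mathsf T}\mathbf S(\mathbf I+\lambda\mathbf S)^{-1}\mu/2\}.$$

We have $\mathbf I+\lambda_l\mathbf S=(\mathbf I+\mathbf S)(\mathbf I-t_l\mathbf T)$, so $\mathbf S(\mathbf I+\lambda_l\mathbf S)^{-1}=\mathbf K_l$. Changing the variance of two free columns from $1$ to $\lambda_l$ therefore multiplies the transform by $D_l^{-1}$. Block $l$ contributes $-\frac12\sum_{s,s'}(\mathbf H_l)_{ss'}\boldsymbol w_s^{\mathsf T}\mathbf K_l\boldsymbol w_{s'}$ to the exponent. The only part of this that depends on the parameter is $-\theta_l\xi_l$. □

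Write $\mathsf H^2(\mathbb P,\mathbb P')=\int(\sqrt{d\mathbb P}-\sqrt{d\mathbb P'})^2$. This is bounded both by the $\chi^2$ divergence and by the total variation norm $\|\mathbb P-\mathbb P'\|_1$.

**Lemma C.3.** *Let $\Lambda_1,\Lambda_2$ be probability measures on parameters. Suppose that under $\Lambda_i$ we have $\beta\in V_i$ almost surely and $\mathbb E\|\mathbf P_{W_i}\beta\|^2\ge6\varepsilon^2$. Then*

$$n^*\ge1/\{2\mathsf H^2(\mathbb P_{\Lambda_1},\mathbb P_{\Lambda_2})\}.$$

*If $\varepsilon^2=1/(6r)$, the same bound holds for $n^*_{\rm sub}$.*

*Proof.* Let $\Pi_i$ draw a task according to $\Lambda_i$ with probability $1/2$. Otherwise, it takes $\mathbf\Sigma=\mathbf I$ and $\beta$ uniform on the unit sphere of $Z$. Averaging over $\mathbf O$ and $j$ gives

$$\mathbf M_i:=\mathbb E_{\Pi_i}\beta\beta^{\mathsf T}\succeq\frac1{2r}\mathbf P_Z+\frac{3\varepsilon^2}p\mathbf P_{W_i}.$$

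Since $3\varepsilon^2/p\le1/r$, the matrix $\mathbf M_1+\mathbf M_2$ has $r+p$ eigenvalues of size at least $3\varepsilon^2/p$. For any $U$ of dimension at most $r$, the squared errors under $\Pi_1$ and $\Pi_2$ thus sum to at least $3\varepsilon^2$. So $U$ cannot have error at most $\varepsilon$ under both.

If $\varepsilon^2=1/(6r)$, then $p=1$, both distributions satisfy **(A3)**, and $\|\mathbf P_{V_1}-\mathbf P_{V_2}\|=1$. Again no output succeeds under both.

In either case, a successful estimator defines an event whose probabilities under $\Pi_1$ and $\Pi_2$ differ by at least $0.8$. By data processing, convexity, and subadditivity of $\mathsf H^2$ over products, this difference is at most $\sqrt n\,\mathsf H(\mathbb P_{\Lambda_1},\mathbb P_{\Lambda_2})$. □

*Proof of Theorem 3.3.* Let $k$ be the largest integer with $c_0q^k\ge9\varepsilon$. Then $\ell-C\le k\le\ell$. We may assume that $k\ge2$ and $r\ge\max(40\ell,m+\ell)$. Otherwise the claimed bound is at most $1$ for large $C$. In particular, $\varepsilon\le1/9$ and the construction above applies.

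Let $\Lambda_i$ have type $i$, all $\nu_l=1$, and $\theta=s\mathbf 1$ with $s$ uniform on $[-1,1]$. Then $\mathbb E\|\mathbf P_{W_i}\beta\|^2=b^2/3\ge6\varepsilon^2$. Let $\mathbb P_0$ be the law at $s=0$, which is the same for both types.

Split the free columns of $\mathbf Z$ into two disjoint collections. Each contains one column $\sqrt{\lambda_l}\,\boldsymbol u_l$ of variance $\lambda_l$ for every $l$, and $N=\lfloor(r-p-5k)/2\rfloor\ge r/8$ columns of variance $1$. In the first collection, compute $\mathbf Q_{k-1}$ from the latter columns, viewed as vectors in $\mathbb R^m$. Define

$$F_1=\eta\,\boldsymbol w_0^{\mathsf T}\mathbf Q_{k-1}\Big\{\sum_l\gamma_lt_l^{k-1}\lambda_l^{-1}(\mathbf I-\boldsymbol u_l\boldsymbol u_l^{\mathsf T})\Big\}\boldsymbol w_i .$$

Define $F_2$ in the same way from the second collection.

Given $(\boldsymbol w,s)$, tilt the law of $\mathbf Z$ by $e^{-\mathrm{tr}(\mathbf S\mathbf G)/2}$. The columns remain independent. Under the tilted law, $\mathbf Q_{k-1}$ has mean $\mathbf T^{k-1}$ and $\lambda_l^{-1}(\mathbf I-\boldsymbol u_l\boldsymbol u_l^{\mathsf T})$ has mean $\mathbf K_l$. Moreover,

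$$\mathbf K_l=\sum_{j=0}^{k-2}t_l^j\mathbf T^{j+1}+t_l^{k-1}\mathbf T^{k-1}\mathbf K_l .$$

By (C.1), the tilted mean of $F_1$ is therefore $\zeta$, and that of $F_1F_2$ is $\zeta^2$.

Taylor's formula gives

$$\mathbb E_se^{-s\zeta}-1=\mathbb E_s\big[\tfrac12(1-|s|)^2\zeta^2e^{-s\zeta}\big].$$

By Lemma C.2 and uniqueness of Laplace transforms, the signed measure $\mathbb P_{\Lambda_i}-\mathbb P_0$ has density $\mathbb E[\frac12(1-|s|)^2F_1F_2\mid\boldsymbol w,\mathbf G]$ with respect to $\mathbb P_{\Lambda_i}$. Jensen's inequality now yields

$$\mathsf H^2(\mathbb P_{\Lambda_i},\mathbb P_0)\le\mathbb E(F_1F_2)^2 .$$

Apply Lemma 3.1 in dimension $D=m$ with $\mathbf\Sigma=\mathbf I$. The matrices $\mathbf I-\boldsymbol u_l\boldsymbol u_l^{\mathsf T}$ are independent and centered, and their squares have mean $(m+1)\mathbf I$. Hence

$$\mathbb E[F_1^2\mid\boldsymbol w]\le Cm\|\boldsymbol w_0\|^2\|\boldsymbol w_i\|^2\{C(m+k)/r\}^{k-1}.$$

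Given $\boldsymbol w$, the variables $F_1,F_2$ are independent and identically distributed. Thus $\mathbb E(F_1F_2)^2\le Cm^6\{C(m+k)/r\}^{2k-2}$. The triangle inequality for $\mathsf H$ and Lemma C.3 give

$$n^*\ge cm^{-6}\{cr/(m+\ell)\}^{2k-2}.$$

The theorem follows because $k\ge\ell-C$, $m+\ell\le r$, and $c^{2k}\ge\varepsilon^C$. □

# D Proof of Theorem 3.4

Use the construction of Appendix C with $k=m+1$. The assumption $m\le\ell-C$ ensures that $b\ge c_0q^k\ge9\varepsilon$. Call a parameter *null* if $a^{\mathsf T}\theta=0$. Null tasks have $\beta\in Z$, so they are allowed under both candidate representations. We will approximate a mixture of non-null tasks by a signed mixture of null tasks.

The adjugate $\det(\mathbf I-t\mathbf T)(\mathbf I-t\mathbf T)^{-1}$ is a polynomial in $t$ of degree at most $m-1=k-2$. By (C.1), it follows that $\sum_lD_l\xi_l=0$. Let $\tau_l\in\mathbb R^k$ be the $l$-th basis vector minus $a_l\mathbf 1$, so that $a^{\mathsf T}\tau_l=0$. Define

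$$X=\sum_la_l(1-D_l),\qquad B=\sum_l(D_l-1)\,\tau_l^{\mathsf T}\xi .$$

Since $\tau_l^{\mathsf T}\xi=\xi_l-a_l\zeta$, the relation $\sum_lD_l\xi_l=0$ becomes

$$B=-(1-X)\zeta .\tag{D.1}$$

Let $N=\lfloor r/(14k)\rfloor$ and $J=\lfloor c_1r/(k^3A^2)\rfloor$ for a small constant $c_1$. We will prove that $n^*\ge4^J/8$. This implies the theorem, since $A\le Cq^{-m}$, $q^m\ge\varepsilon$, and $m\le\ell$. We may assume that $J\ge1$, in which case $N\ge r/(28k)\ge2J$.

Define a prior $\pi$ on $(\theta,\nu)$ by

$$\theta=\sum_lu_l\tau_l,\qquad\nu_l=2J+\mathrm{Bin}(N,1/2).$$

Here each $u_l$ is a sum of $2J$ uniform variables on $[-1/(8AJ),1/(8AJ)]$, and all the uniform and binomial variables are independent. Since $|\theta_l|\le(1+A)/(4A)\le1/2$, this prior is supported on

$$\mathcal N=\{(\theta,\nu):a^{\mathsf T}\theta=0,\ \|\theta\|_\infty\le1/2,\ 0\le\nu_l\le2N\}.$$

These are valid parameters, because $3k+4kN\le r/2$. They remain valid after shifting $\theta$ by $s\mathbf 1$ with $0\le s\le1/2$.

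For a signed measure $\sigma$ on $(\theta,\nu)$, write $\widehat\sigma=\int e^{-\theta^{\mathsf T}\xi}\prod_lD_l^{-\nu_l}\,d\sigma$. By Lemma C.2, the mixture of type $i$ tasks over $\sigma$ has transform $\Phi\widehat\sigma$.

**Lemma D.1.** *If $c_1$ is small enough and $j+j'\le2J$, then $X^{j'}B^j\widehat\pi=\widehat\sigma$ for a signed measure $\sigma$ on $\mathcal N$, not depending on the type, with $\|\sigma\|_1\le j!\,32^{-(j+j')}$.*

*Proof.* Multiplying $\widehat\pi$ by $D_l-1$ takes a first difference of the mass function of $\nu_l$. This lowers the bottom of its support by one, which the offset $2J$ accommodates. Multiplying by $\tau_l^{\mathsf T}\xi$ takes the distributional derivative of the density of $u_l$.

The law $\mathrm{Bin}(M,1/2)$ is unimodal with maximum mass at most $C/\sqrt M$, so its first difference has norm at most $C/\sqrt M$. Likewise, a sum of $M$ uniforms on $[-t,t]$ has a unimodal density bounded by $C/(t\sqrt M)$, so its derivative has norm at most $C/(t\sqrt M)$.

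To take $s\le2J$ differences or derivatives, split the summands into $s$ nearly equal groups and apply one operation to each group. The norm $\|\cdot\|_1$ is submultiplicative under convolution. The resulting norms are therefore at most $(C\sqrt{s/N})^s$ for $\nu_l$ and $(CA\sqrt{sJ})^s$ for $u_l$.

Expand $X^{j'}B^j$ into products of $j+j'$ differences and $j$ derivatives. The absolute values of the coefficients sum to $A^{j'}k^j$. Using $j+j'\le2J$ and $(j+j')^j\le j!\,e^{j+j'}$, we obtain

$$\|\sigma\|_1\le A^{j'}k^j\Big(C\sqrt{\tfrac{j+j'}N}\Big)^{j+j'}\big(CA\sqrt{jJ}\big)^j\le j!\,\big(CkA\sqrt{J/N}\big)^{j+j'}.$$

Finally, $kA\sqrt{J/N}\le\sqrt{28c_1}$. □

*Proof of Theorem 3.4.* Let $P(X)$ be the Taylor polynomial of $(1-X)^{-J}$ of degree $J-1$. Multiply Taylor's formula for $e^{-\zeta/2}$ by $P(X)(1-X)^J$ and use (D.1). This gives the exact identity

$$\begin{aligned}e^{-\zeta/2}={}&\sum_{j=0}^{J-1}\frac{P(X)(1-X)^{J-j}B^j}{2^jj!}+\{1-P(X)(1-X)^J\}e^{-\zeta/2}\\&+\int_0^{1/2}P(X)B^Je^{-s\zeta}\frac{(1/2-s)^{J-1}}{(J-1)!}\,ds .\end{aligned}\tag{D.2}$$

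All the polynomials in $(X,B)$ that appear have total degree less than $2J$. The coefficients of $P$ are positive and sum to $\binom{2J-1}{J-1}\le4^J$. Hence the coefficients of $P(X)(1-X)^{J-j}$ have absolute sum at most $8^J$. In degrees below $J$, they agree with those of $(1-X)^{-j}$.

Multiply (D.2) by $\widehat\pi$, and note that a factor $e^{-s\zeta}$ shifts $\theta$ by $s\mathbf 1$. The left side becomes $\widehat\mu$ for a probability measure $\mu$ supported on $a^{\mathsf T}\theta=1/2$. By Lemma D.1, the first term on the right becomes $\widehat\sigma$ for a signed measure $\sigma$ on $\mathcal N$ with

$$\|\sigma\|_1\le\sum_{j\ge0}64^{-j}\{(32/31)^j+4^{-J}\}\le2 .$$

The other two terms become transforms of signed measures on valid parameters, with norms at most $4^{-J}$ and $16^{-J}$.

Let $\mu_i$ and $\sigma_i$ denote $\mu$ and $\sigma$ placed on type $i$. Uniqueness of Laplace transforms gives

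$$\|\mathbb P_{\mu_i}-\mathbb P_{\sigma_i}\|_1\le2\cdot4^{-J},\qquad i=1,2 .$$

Write $\sigma_i=\sigma_i^+-\sigma_i^-$ for the Jordan decomposition, and define the probability measures

$$\Lambda_1=\frac{\mu_1+\sigma_1^-+\sigma_2^+}{1+\|\sigma\|_1},\qquad\Lambda_2=\frac{\mu_2+\sigma_2^-+\sigma_1^+}{1+\|\sigma\|_1}.$$

The only non-null component of $\Lambda_i$ is $\mu_i$, and it has weight at least $1/3$. Thus, under $\Lambda_i$, we have $\beta\in V_i$ and $\mathbb E\|\mathbf P_{W_i}\beta\|^2\ge b^2/12\ge6\varepsilon^2$.

The two numerators differ by $(\mu_1-\sigma_1)-(\mu_2-\sigma_2)$. Hence $\|\mathbb P_{\Lambda_1}-\mathbb P_{\Lambda_2}\|_1\le4^{1-J}$, and Lemma C.3 gives $n^*\ge4^J/8$. □

# E Proof of Corollary 3.5

Under **(A3)**, every $r$-dimensional subspace $U$ satisfies

$$L(U)^2\ge\frac{\|(\mathbf I-\mathbf P_U)\mathbf P_V\|^2}{2r}=\frac{\|\mathbf P_U-\mathbf P_V\|^2}{2r}.$$

Theorem 3.2 with $\varepsilon^2=1/(18r)$ therefore bounds $n^*_{\rm sub}$ from above. By the last statement of Lemma C.3, Theorems 3.3 and 3.4 with $\varepsilon^2=1/(6r)$ bound it from below. In both cases $2\ell=\ell_r+O(1)$.

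Part (1) now follows in the same way as (3.1). If $m/r$ is bounded below, Theorem 3.2 gives polynomial bounds, using at most $r$ examples from each task. If $m/r\to0$ along a subsequence, then $r/(m+\ell)\to\infty$ while $\ell\asymp\log r$, so the bound of Theorem 3.3 is superpolynomial. This proves part (2). In part (3), we have $q^{2m}\ge r^{\alpha-1}$, and $m\le\ell-C$ for large $r$, so Theorem 3.4 applies. □
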